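# Near-optimal detection of all sensor attacks on probabilistic automata: synthesis is doubly exponential and verification is EXPSPACE-hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** An attacker who inserts and deletes sensor events can drive a supervised plant to a critical state while showing the supervisor only nominal strings. Existing probabilistic detectability notions compare the likelihoods of single strings. They do not bound the errors of one detector that faces all attacks. We study the least probability of damage before an alarm that a detector can guarantee against every attack, given a bound on its probability of a false alarm over the whole run. For fully observed plants, a finite-state detector within $\varepsilon$ of this optimum can be synthesized in doubly exponential time. Such a detector remains computable under partial observation and actuator attacks. The double exponential is unavoidable: on some plants with $O(n)$ states both errors can be made at most $2^{-n}$, yet the errors of every detector with at most $2^{2^n}$ states sum to at least $1-2^{-n}$. It is EXPSPACE-hard to tell systems in which both errors can be kept below 1% from systems in which no detector beats a coin. Whether some detector beats a coin is undecidable.

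**Keywords:** Discrete Event Systems; Supervisory Control; Intrusion Detection; Computational Complexity

## 1 Introduction

A supervisor knows its plant only through sensor events, so an attacker who edits these events can make it enable an unsafe action. An intrusion detection (ID) system must notice this in time to stop the plant. Logical ID systems for discrete event systems raise an alarm when the observation leaves the nominal language (Thorsley and Teneketzis 2006; Carvalho et al. 2018). Covert attacks never leave that language (Su 2018).

Transition probabilities offer further evidence. The notion of $\epsilon$-safety compares the likelihood of an observation under one known attack with its nominal likelihood (Meira-Góes et al. 2020; Fahim and Meira-Góes 2024). Fahim, Oliveira and Meira-Góes (2025) extend the comparison to all complete, consistent and successful attacks. They verify the resulting property, $\lambda$-sensor-attack ($\lambda$-sa) detectability, in polynomial time.

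In these comparisons, each string is judged against the attack that produces it. A deployed detector does not know the attack, and the false alarms that it spends on different attacks add up. The question behind this line of work is therefore still open:

*Given a false-alarm budget, how well can one detector protect the plant against all sensor attacks, and can such a detector be computed?*

The closest results fix one side of this game. Optimal attacks against the logical detector are found by solving a Markov decision process (MDP) (Meira-Góes et al. 2021). For two fixed hidden Markov chains, distinguishability is decidable in polynomial time and monitors can be built (Chen and Kiefer 2014; Kiefer and Sistla 2016). Their total variation distance on finite words can be approximated in polynomial space (Kiefer 2018). Ma et al. (2024) compute locally optimal Markov policies that are covert against a given likelihood-ratio test.

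Santi et al. (2027) bound the gain of arbitrary covert attacks when the detector sees the true state, which a sensor attack conceals. With hidden states, it is undecidable whether an MDP can imitate a Markov chain exactly (Fijalkow et al. 2020). Partially observed control problems over an unbounded horizon cannot in general even be approximated (Madani et al. 2003).

This paper answers the question with three results.

1. **Synthesis.** For fully observed plants, a finite-state detector within $\varepsilon$ of the optimum is computable in doubly exponential time, with no termination or ergodicity assumption (Theorem 1). Computability extends to partial observation and actuator attacks (Theorem 2).
2. **Size.** Near-optimal detectors can require doubly exponentially many states (Theorem 3).
3. **Verification.** Telling almost perfect detectability from complete undetectability is EXPSPACE-hard (Theorem 4). Hence no property decidable in polynomial space, $\lambda$-sa detectability included, separates the two. The exact threshold problem is undecidable (Theorem 5).

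The lower bounds need only a two-state supervisor, three compromised events and uniform transition probabilities.

Section 2 gives an example, Sections 3 and 4 define the models, and Section 5 states the problems. Section 6 solves the synthesis problem, Section 7 proves the lower bounds, and Section 8 concludes.

## 2 Motivation Example

We use the collision avoidance system of Fahim et al. (2025).

**Controlled system.** The state is the distance between two vehicles, initially 2. In states 1 and 2, events $a$, $b$ and $c$ decrease, increase and keep the distance, with probabilities 0.1, 0.1 and 0.8. The run ends in state 3 or in the collision state 0. The supervisor disables $a$ at distance 1, where $b$ and $c$ then have probabilities $1/9$ and $8/9$.

**System under attack.** Event $b$ is compromised. On the first arrival at distance 1, attack $A_j$ waits for $j$ events $c$ and then inserts $b$. It gives up if a real $b$ comes first. After the insertion, the supervisor enables the event that causes a collision.

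**ID systems.** Each string $c^iac^jb$ is nine times as likely under $A_j$ as without attack, and the system is 0.9-sa detectable. For one $j$, an alarm on these strings stops $A_j$ with false-alarm probability at most $1/18$.

To stop every $A_j$, a detector must have raised an alarm on all these strings, and their total nominal probability is $1/2$. Example 1 shows that a budget of $1/18$ leaves a collision probability above 0.15, whatever the detector.

## 3 Modeling of Controlled Systems

The plant is a deterministic automaton with rational transition probabilities, $G=(X,\Sigma,\delta_G,P_G,x_0)$. The probability $P_G(x,e)$ is positive exactly on the set $\Gamma_G(x)$ of events feasible in $x$. The supervisor is a deterministic automaton $R=(X_R,\Sigma,\delta_R,r_0)$ that enables the set $\Gamma_R(r)$ in state $r$.

As in Kumar and Garg (2001), an event $e\in\Gamma_G(x)\cap\Gamma_R(r)$ occurs with probability

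$$
\pi(e\mid r,x)=\frac{P_G(x,e)}{\sum_{e'\in\Gamma_G(x)\cap\Gamma_R(r)}P_G(x,e')},
$$

and every other event has probability zero.

Let $Y\subseteq X_R\times X$ be the reachable state set of the nominal closed loop $R/G$, with initial state $y_0$. We write $\Gamma(y)$ for the events of positive probability in $y$, and $y_e$ for the successor of $y$ under $e$.

The nominal language is $L$. A string $w\in L$ leads to the state $y(w)$, and the nominal run begins with $w$ with probability $P_0(w)$. The random string $W_t$ consists of the first $t$ events of the nominal run, or of the whole run if that is shorter. Nominal expectations are written $\mathbb E_0$.

The plant has a critical state $x_{crit}$, which is unreachable in $R/G$ and is entered only by controllable events. Put $Z=X\setminus\{x_{crit}\}$.

## 4 Modeling of Control Systems under Sensor Attacks

A *system* is a triple $(G,R,\Sigma_a)$, where $\Sigma_a\subseteq\Sigma$ is the set of compromised events. A *configuration* is a pair $(y,x)\in Y\times Z$. Here $y=(r,\hat x)$ is the nominal state reached by the observed string, and $x$ is the true plant state. The initial configuration is $(y_0,x_0)$.

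**Definition 1 (Attack).** In each configuration, the attacker makes one of the following moves.

- It inserts an event $e\in\Sigma_a$. The event is observed and $x$ does not change.
- It picks $\Delta\subseteq\Sigma_a$ and lets the plant execute an event drawn from $\pi(\cdot\mid r,x)$. The event is deleted if it lies in $\Delta$ and is observed otherwise. If no event is possible, nothing happens.

The play ends with a *hit* when the plant enters $x_{crit}$. The event that causes the hit is not added to the observation, since it comes too late. The play ends without a hit when the observation leaves $L$, since the logical detector then stops the plant.

An *attack* $A$ chooses the moves, using the entire history and private randomness. We write $H_A(w)$ for the probability of a hit with observed string $w$.

Configurations and moves form a finite MDP, as in Meira-Góes et al. (2021). We use the following standard fact (Puterman 1994, Ch. 7; Baier and Katoen 2008, Sect. 10.6).

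**Fact 1.** In a finite MDP, one memoryless deterministic strategy maximizes the probability of reaching a target from every state. The maximal probabilities can be computed by linear programming.

Let $u(y,x)$ be the maximal probability of a hit from $(y,x)$.

## 5 Optimal Intrusion Detection of Sensor Deception Attacks

### 5.1 Detectors and Their Errors

A detector reads the observation and may raise an alarm after any prefix, including the empty one. An alarm disables all controllable events and so prevents a hit. The detector may randomize, and the attacker knows its design.

**Definition 2 (Detector).** A detector is a map $s:L\to[0,1]$ with $s(we)\le s(w)$. The number $s(w)$ is the probability that no alarm has been raised once $w$ has been processed. A detector *has $S$ states* if it is realized by a probabilistic automaton with $S$ states and an additional absorbing alarm state.

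**Definition 3 (Errors).** The false-alarm probability and the risk of $s$ are

$$
\operatorname{fa}(s)=1-\lim_{t\to\infty}\mathbb E_0\,s(W_t),
\qquad
\operatorname{risk}(s)=\sup_A\sum_{w\in L}H_A(w)\,s(w).
$$

The sum is the *payoff* of $A$, its probability of a hit before an alarm. Every attack is a mixture of deterministic ones, so deterministic attacks give the same supremum. The map $\operatorname{fa}$ is affine and the map $\operatorname{risk}$ is convex.

**Example 1.** In Section 2, let $A$ choose uniformly among $A_0,\dots,A_4$. For $w=c^iac^jb$ with $j\le4$,

$$
H_A(wc^k)\ge\tfrac95\,P_0(w)\,0.8^k\cdot0.1=0.9\,\bigl(P_0(wc^ka)+P_0(wc^kb)\bigr).
$$

The nominal events on the right are disjoint as $i,j,k$ vary. Their total probability is $(1-(8/9)^5)/2>0.2225$. Hence $\operatorname{risk}(s)\ge0.9\,(0.2225-\operatorname{fa}(s))$, which exceeds 0.15 when $\operatorname{fa}(s)\le1/18$.

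### 5.2 The Optimal Trade-off

For $\alpha\in[0,1]$, define

$$
\beta(\alpha)=\inf\{\operatorname{risk}(s):\operatorname{fa}(s)\le\alpha\}.
$$

The constant detector $s\equiv1-\alpha$ tosses one coin and ignores the observation. It shows that $\beta(\alpha)\le1-\alpha$.

**Problem 1 (Synthesis).** Given a system and rationals $\alpha\in[0,1]$ and $\varepsilon\in(0,1)$ in binary, construct a finite-state detector $s$ with $\operatorname{fa}(s)\le\alpha$ and $\operatorname{risk}(s)\le\beta(\alpha)+\varepsilon$.

**Problem 2 (Verification).** Let $n\ge2$ be fixed or given in unary. Given a system that is promised to satisfy one of the following conditions, decide which.

- **(D)** $\beta(2^{-n})\le2^{-n}$.
- **(U)** $\beta(\alpha)=1-\alpha$ for all $\alpha$.

The next lemma explains why an attacker gains by waiting.

**Lemma 1.** Suppose that the nominal run almost surely visits $y$ infinitely often, and let $V_j$ be the run up to its $j$th visit. For every detector $s$ and every string $v$ feasible from $y$, we have $\mathbb E_0\,s(V_jv)\to1-\operatorname{fa}(s)$.

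*Proof.* Let $s_\infty=\lim_ts(W_t)$, and let $c>0$ be the probability of $v$ from $y$. If the run continues with $v$ after $V_j$, then $s_\infty\le s(V_jv)$. Therefore

$$
0\le c\,\mathbb E_0[s(V_j)-s(V_jv)]\le\mathbb E_0[s(V_j)-s_\infty]\to0 .
$$

The claim follows because $\mathbb E_0\,s_\infty=1-\operatorname{fa}(s)$. ∎

**Remark 1.** If the nominal run almost surely returns to $y_0$ infinitely often, any attack can be postponed to a late return. Lemma 1 and dominated convergence then give $\beta(\alpha)=(1-\alpha)\,u(y_0,x_0)$. For such systems the useful question concerns missions of bounded length, which Remark 2 covers.

## 6 Solution of the Synthesis Problem

We first show that a detector loses little if it stops monitoring after a computable number $N$ of observations. We then optimize over such detectors without enumerating the strings of length $N$.

### 6.1 Bounding the Monitoring Horizon

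Fix $\eta\in(0,1)$. Let $p$ be the least positive value of $\pi$, or 1 if there is none. Put

$$
m=|Y||X|,\qquad h=m\Bigl\lceil\frac1{\eta p^m}\Bigr\rceil,\qquad J=\Bigl\lceil\frac1{\eta^2p^h}\Bigr\rceil,\qquad N=Jh. \tag{1}
$$

**Lemma 2.** From every configuration $q$, some attack hits within $h$ moves with probability at least $u(q)-\eta$.

*Proof.* Take the optimal strategy of Fact 1. Call a configuration live if a hit is reachable from it under this strategy. From a live configuration, a hit occurs within $m$ moves with probability at least $p^m$.

A play that hits later than move $im$ is in a live configuration after $0,m,\dots,im$ moves. This has probability at most $(1-p^m)^i\le1/(1+ip^m)$, which is at most $\eta$ for $i=h/m$. ∎

An *$N$-step detector* is one that raises no new alarm on strings of length $N$ or more.

**Proposition 1.** If $\operatorname{fa}(s)\le\alpha$, there is an $N$-step detector $s'$ with $\operatorname{fa}(s')\le\alpha$ and $\operatorname{risk}(s')\le\operatorname{risk}(s)+3\eta$.

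*Proof.* Call $w\in L$ *quiet* if $s(w)-s(wv)\le\eta$ whenever $wv\in L$ and $|v|\le h$. Otherwise call $w$ *alert*. Let $a_j$ be the total nominal probability of the alert strings of length $jh$.

After an alert string, the nominal run continues with a witnessing $v$ with probability at least $p^h$. Hence

$$
\mathbb E_0\bigl[s(W_{jh})-s(W_{(j+1)h})\bigr]\ge a_j\,p^h\eta .
$$

The left sides sum to at most $\alpha$. Some $j<J$ therefore has $a_j\le\alpha/(Jp^h\eta)\le\eta\alpha$. Put $t=jh$, so that $t<N$.

Let $s_1$ agree with $s$ on strings shorter than $t$. For $|w|=t$ and every $wv\in L$, put $s_1(wv)=s(w)$ if $w$ is quiet and $s_1(wv)=0$ if $w$ is alert. Then

$$
\operatorname{fa}(s_1)\le1-\mathbb E_0\,s(W_t)+a_j\le(1+\eta)\alpha .
$$

Given an attack $A$, let $A'$ follow $A$ until $t$ events have been observed and then switch to the attack of Lemma 2. We compare the payoff of $A$ against $s_1$ with that of $A'$ against $s$. Hits before the switch contribute equally. Condition on reaching the switch with observation $w$ and configuration $q$.

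- If $w$ is alert, $A$ gains nothing.
- If $w$ is quiet, $A$ gains at most $s(w)u(q)$. The next $h$ moves of $A'$ produce at most $h$ observations, so $A'$ gains at least $s(w)(u(q)-\eta)-\eta$.

Thus $\operatorname{risk}(s_1)\le\operatorname{risk}(s)+2\eta$. Finally, let $s'=(s_1+\eta)/(1+\eta)$. Then $\operatorname{fa}(s')=\operatorname{fa}(s_1)/(1+\eta)\le\alpha$ and $\operatorname{risk}(s')\le\operatorname{risk}(s_1)+\eta$. ∎

### 6.2 Constructing the Detector

A detector cannot keep a posterior distribution on the plant state, because it does not know the attack. Ours keeps, for each possible plant state, a promised upper bound on the attacker's remaining payoff. Using promised continuation values as a state goes back to Abreu et al. (1990).

Let $\boldsymbol\nu=(\nu_e)_{e\in\Gamma(y)}$ be a family of vectors in $[0,1]^Z$. Consider a play from $(y,x)$ that stops at the next observation. It pays 1 for a hit, $\nu_e(x')$ if $e\in\Gamma(y)$ is observed and leaves the plant in $x'$, and 0 otherwise. Let $\Phi_y(\boldsymbol\nu)(x)$ be its maximal expected payoff.

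By Fact 1, $\Phi_y$ is computable by linear programming. It is monotone, and raising all entries of $\boldsymbol\nu$ by at most $d$ raises it by at most $d$.

An $N$-step detector is described by the probabilities $c(w)$ of not raising an alarm at $w$, given no alarm on a proper prefix. We put $c(w)=1$ when that condition has probability zero. Started at $w$, these probabilities determine a false-alarm probability $F_w$ and, for each plant state $x$, an optimal attack payoff $U_w(x)$.

For $|w|=N$ we have $F_w=0$ and $U_w=u(y(w),\cdot)$. For $|w|<N$ and $y=y(w)$, conditioning on the next observation gives

$$
U_w=c(w)\,\Phi_y\bigl((U_{we})_e\bigr),\qquad
F_w=1-c(w)\Bigl(1-\sum_e\pi(e\mid y)F_{we}\Bigr). \tag{2}
$$

At the empty string, $F_w=\operatorname{fa}(s)$ and $U_w(x_0)=\operatorname{risk}(s)$.

Let $K=\lceil(2N+1)/\eta\rceil$ and $\mathbb D=\{0,1/K,\dots,1\}$. We fill a table $C_t(y,\nu)$ for $0\le t\le N$, $y\in Y$ and $\nu\in\mathbb D^Z$. Put $C_N(y,\nu)=0$ if $\nu\ge u(y,\cdot)$, and $C_N(y,\nu)=\infty$ otherwise. For $t<N$, put

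$$
C_t(y,\nu)=\min\Bigl\{1-c\Bigl(1-\sum_e\pi(e\mid y)\,C_{t+1}(y_e,\nu_e)\Bigr)\Bigr\}. \tag{3}
$$

The minimum is over $c\in\mathbb D$ and $\nu_e\in\mathbb D^Z$ such that every $C_{t+1}(y_e,\nu_e)$ is finite and $c\,\Phi_y(\boldsymbol\nu)\le\nu$. An empty minimum is $\infty$.

**Proposition 2.**

(a) If $C_0(y_0,\nu)$ is finite, the table yields a detector with at most $(N+1)|Y|(K+1)^{|X|}$ states, false-alarm probability $C_0(y_0,\nu)$ and risk at most $\nu(x_0)$.

(b) For every $N$-step detector $s$, some $\nu$ satisfies $C_0(y_0,\nu)\le\operatorname{fa}(s)$ and $\nu(x_0)\le\operatorname{risk}(s)+\eta$.

*Proof.* (a) The states are the triples $(t,y,\nu)$ with a finite entry. Fix a minimizer $(c,\boldsymbol\nu)$ of (3) for each state with $t<N$. On entering that state, the detector raises an alarm with probability $1-c$. On observing $e$, it moves to $(t+1,y_e,\nu_e)$. States with $t=N$ are absorbing and raise no alarm.

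Backward induction with (2) and the monotonicity of $\Phi_y$ gives $F_w=C_t(y,\nu)$ and $U_w\le\nu$ whenever $w$ has length $t$ and leads to $(t,y,\nu)$.

(b) We show by backward induction that each $w\in L$ of length $t\le N$ has a vector $\nu_w\in\mathbb D^Z$ with

$$
\nu_w\le U_w+\frac{2(N-t)+1}K,\qquad C_t(y(w),\nu_w)\le F_w .
$$

For $t=N$, round $U_w$ up to the grid. For $t<N$, round $c(w)$ up to $\bar c\in\mathbb D$, and obtain $\nu_w$ by rounding up $\bar c\,\Phi_{y(w)}((\nu_{we})_e)$. Each rounding costs at most $1/K$, which proves the first inequality.

The choice $(\bar c,(\nu_{we})_e)$ is feasible in (3). The expression in (3) is nonincreasing in $c$ and nondecreasing in the entries $C_{t+1}$. This proves the second inequality. Now take $t=0$. ∎

**Theorem 1.** Problem 1 is solvable in time $2^{2^{\operatorname{poly}(n)}}$, where $n$ is the input length. The algorithm also returns a number $b$ with $\beta(\alpha)\le b\le\beta(\alpha)+\varepsilon$. In particular, Problem 2 is in 2EXPTIME.

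*Proof.* Take $\eta=\varepsilon/4$. Among the vectors $\nu$ with $C_0(y_0,\nu)\le\alpha$, choose one that minimizes $b=\nu(x_0)$. By Propositions 1 and 2(b), such vectors exist and $b\le\operatorname{risk}(s)+4\eta$ for every $s$ with $\operatorname{fa}(s)\le\alpha$. Proposition 2(a) gives the detector and shows that $\beta(\alpha)\le b$.

By (1), $h\le2^{\operatorname{poly}(n)}$ and $N,K\le2^{2^{\operatorname{poly}(n)}}$. Each table entry is a minimum over at most $(K+1)^{1+|\Sigma||X|}$ candidates. Each candidate is checked by a linear program of at most exponential size. If $D$ is a common denominator of the values of $\pi$, the denominators in the table divide $(KD)^N$. The whole computation therefore takes doubly exponential time.

For Problem 2, take $\alpha=\varepsilon=1/4$. Then $b\le1/2$ in case (D) and $b\ge3/4$ in case (U). ∎

**Remark 2.** Suppose that only hits before the $T$th observation count. The same table applies with $N=T$ and with $u$ replaced by zero. For a fixed system, the running time is then polynomial in $T$, $1/\varepsilon$ and the length of $\alpha$.

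### 6.3 Partial Observation and Actuator Attacks

A *general model* has two parts.

- The nominal source is a finite hidden Markov chain with state set $Y$ and initial state $y_0$. It is given by nonnegative rational matrices $(T_e)_{e\in\Sigma}$ whose sum is substochastic.
- The attacker controls a finite MDP with rational probabilities. Each transition emits one event, emits nothing, or is a hit.

The definitions of $L$, $H_A$, detectors and $\beta$ carry over unchanged. Unobservable plant events fit this model after they are summed out of the nominal source. Actuator attacks are further moves of the MDP.

**Theorem 2.** Problem 1 is solvable by an algorithm for general models.

*Proof.* If $\alpha=0$, the only admissible detector is $s\equiv1$. Let $\alpha>0$, $\eta=\varepsilon/4$ and $\zeta=\eta\alpha/|Y|$.

For nonempty $S\subseteq Y$, let $L_S$ be the set of strings with positive probability from some state of $S$. Let $u(S,q)$ be the maximal probability of a hit from MDP state $q$ while the observation stays in $L_S$. The product of the MDP with the subset automaton is finite. So the proof of Lemma 2 gives a computable $h$ such that $h$ moves achieve $u(S,q)-\eta$ for all $S$ and $q$.

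Let $S(w)$ be the set of nominal states whose posterior probability after $w$ is at least $\zeta$. Let $p$ be the least positive entry of the matrices $T_e$, or 1 if there is none. After $w$, each $v\in L_{S(w)}$ with $|v|\le h$ has nominal probability at least $\zeta p^h$.

Repeat the proof of Proposition 1, testing quietness only on these strings $v$ and taking $J=\lceil1/(\eta^2\zeta p^h)\rceil$. At the resulting length $t<Jh$, put $s_1(wv)=s(w)$ if $w$ is quiet and $v\in L_{S(w)}$, and $s_1(wv)=0$ otherwise.

The nominal state lies outside $S(w)$ with conditional probability at most $|Y|\zeta$, so $\operatorname{fa}(s_1)\le(1+2\eta)\alpha$. The comparison of attacks, with $u(S(w),q)$ in place of $u(q)$, again gives $\operatorname{risk}(s_1)\le\operatorname{risk}(s)+2\eta$. Hence $s'=(s_1+2\eta)/(1+2\eta)$ satisfies $\operatorname{fa}(s')\le\alpha$ and $\operatorname{risk}(s')\le\operatorname{risk}(s)+\varepsilon$.

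After each $w$ of length $t$, the detector $s'$ takes one value on $wL_{S(w)}$ and one value on the other extensions of $w$. Detectors of this form are finite-state and form a polytope of finite dimension. On this polytope, $\operatorname{fa}$ is affine, with rational coefficients obtained from a finite Markov chain.

The risk is the value of a finite MDP that stores the first $t$ observations and then tracks $L$ and $L_{S(w)}$. By Fact 1, it is the maximum of finitely many computable rational linear functions on the polytope. One linear program for each $t<Jh$ therefore finds the best such detector. ∎

## 7 Complexity of Sensor Attack Detection

All three lower bounds use one construction. The attacker can cause a hit only by emitting a long, conspicuous string. By Lemma 1, this pays off if the attacker can first imitate the nominal source for long enough. Perfect imitation will be possible only if it can win a combinatorial game.

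### 7.1 Construction of the Attacked Process

**Definition 4 (Test).** A *test* consists of a finite alphabet $\Lambda$ with a distinguished letter $\tau$, disjoint subsets $\Lambda_0,\Lambda_1\subseteq\Lambda$, and a function

$$
f(e_1\cdots e_k)=\iota M_{e_1}\cdots M_{e_k}\,\omega,
$$

given by an integer row vector $\iota$, integer matrices $M_e$ and an integer column vector $\omega$.

A *policy* is a map $\theta:\Lambda^*\to\{0,1\}$. A string is *consistent* with $\theta$ if it has no prefix $ve$ with $e\in\Lambda_{1-\theta(v)}$. Put $\chi_\theta(w)=1$ for consistent $w$ and $\chi_\theta(w)=0$ otherwise. A string $w$ is *bad* if $f(w)\le0$.

The test is *winnable* if $f\ge\chi_\theta$ for some policy $\theta$. It is *lost within $\ell$* if every policy has a consistent bad string of length at most $\ell$.

Let $B\ge2$ be the least integer that bounds the $\ell_1$-norm of $\iota$, the $\ell_1$-norm of every row of every $M_e$, and every $|\omega_i|$. Put $\kappa=|\Lambda|+1$. Given a rational $\rho\in(0,1)$, we define a general model.

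**Nominal source.** The source emits independent *rounds* $w{\diamond}b$. It draws symbols uniformly from $\Lambda\cup\{\diamond\}$ until the new symbol $\diamond$ appears, and then emits a fair bit $b$.

**Attacked process.** At the start of each round, the attacker either *strikes* or *plays the round*.

A strike emits $\tau$. At each later step it hits with probability $\rho$, and otherwise emits another $\tau$. A strike cannot be abandoned.

In a played round, $w{\diamond}$ is drawn as in the nominal source. Alongside it, the process computes a *sign* in $\{-1,0,1\}$, which the detector does not see. Once zero, the sign stays zero for the rest of the round. A hidden fair coin selects one of two mechanisms.

1. The process starts at index $i$ with probability $|\iota_i|/B$, taking the sign of $\iota_i$. On a letter $e$, it moves from $i$ to $j$ with probability $|M_e(i,j)|/B$ and multiplies the sign by that of $M_e(i,j)$. On $\diamond$, it multiplies the sign by that of $\omega_i$ with probability $|\omega_i|/B$. In each case, the sign becomes zero with the remaining probability.
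2. The sign starts at $-1$. At the start, at each letter and at $\diamond$, it is kept with probability $1/B$ and otherwise becomes zero. In addition, the attacker names a bit $i$ before each symbol is drawn, and a letter of $\Lambda_{1-i}$ makes the sign zero.

The last bit $b$ is 1 if the sign is $-1$, fair if the sign is 0, and chosen by the attacker if the sign is $+1$.

This is a finite MDP with at most three actions per state. At the start of a round, they are to strike, to play naming 0, and to play naming 1. Every action emits exactly one symbol or hits.

Letting the controller choose a last symbol in favourable hidden states is an idea of Fijalkow et al. (2020). Here the named bits introduce alternation, and the strike turns an extremely small bias into an almost maximal gap.

Fix a deterministic attack and the history before a played round. While the sign in mechanism 2 is nonzero, the history of the round is determined by its letters. The named bits therefore define a policy $\theta$. Given $w{\diamond}$, the expected sign is $f(w)B^{-|w|-2}$ in mechanism 1 and $-\chi_\theta(w)B^{-|w|-2}$ in mechanism 2. Hence

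$$
\Pr(b=0\mid w{\diamond})\le\frac12+\frac{f(w)-\chi_\theta(w)}{4B^{|w|+2}}. \tag{4}
$$

Equality holds if the attacker chooses $b=0$ whenever it can. If it always chooses $b=1$, the probability is at most $1/2$. So whenever $f(w)\ge\chi_\theta(w)$, a mixture of these two choices makes $b$ exactly fair given $w{\diamond}$.

**Proposition 3.**

(a) If the test is winnable, then $\beta(\alpha)=1-\alpha$ for all $\alpha$ and every $\rho$.

(b) Given positive integers $n$ and $\ell$, put

$$
z=2+(\ell+2)\lceil\log_2(\kappa B)\rceil,\qquad k=2z+2n+2,\qquad \rho=\frac1{k\,2^{n+1}}.
$$

If the test is lost within $\ell$, then some detector has both errors at most $2^{-n}$.

*Proof.* (a) Using a policy with $f\ge\chi_\theta$, the attacker plays $j$ rounds with exactly the nominal distribution and then strikes. If $V_j$ denotes the first $j$ nominal rounds, its payoff is

$$
\sum_{i\ge1}\rho(1-\rho)^{i-1}\,\mathbb E_0\,s(V_j\tau^i).
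$$

By Lemma 1 and dominated convergence, this tends to $1-\operatorname{fa}(s)$.

(b) Let $E$ be the set of rounds $w{\diamond}0$ with $w$ bad and $|w|\le\ell$. Let $\mu$ be its nominal probability, and put $\gamma=2^{-z}$ and $I=2^{2z+n+1}$.

For each bad $w$, the right side of (4) is at most $1/2$. For a consistent bad $w$ of length at most $\ell$, it is smaller than $1/2$ by at least $B^{-\ell-2}/4$, and $w{\diamond}$ has probability at least $\kappa^{-\ell-1}$. So, given the past, every played round lies in $E$ with probability at most $\mu-\gamma$.

The detector raises an alarm in two cases:

- as soon as one of the first $I$ rounds has begun with $\tau^k$;
- at the end of round $I$, if at most $I(\mu-\gamma/2)$ rounds lay in $E$.

A union bound and Chebyshev's inequality give

$$
\operatorname{fa}\le I\kappa^{-k}+\frac1{I\gamma^2}\le2^{-n-1}+2^{-n-1}.
$$

Now fix a deterministic attack. A strike in one of the first $I$ rounds succeeds only if it hits before emitting $\tau^k$. There is at most one strike, so this has probability at most $k\rho=2^{-n-1}$.

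Any other success requires $\sum_{j\le I}\xi_j>I(\mu-\gamma/2)$, where $\xi_j$ indicates that round $j$ is played and lies in $E$. The conditional mean of each $\xi_j$ given the past is at most $\mu-\gamma$. Subtracting these means leaves martingale differences whose sum has variance at most $I/4$. By Chebyshev's inequality, this event has probability at most $1/(I\gamma^2)=2^{-n-1}$. ∎

The number $\rho$ has only $O(n+\log\ell+\log\log(\kappa B))$ bits, so $\ell$ may be exponentially large.

### 7.2 Construction of the Plant and Supervisor

Call a system *plain* if its supervisor has two states, it has three compromised events, and every plant state chooses uniformly among its feasible events.

**Proposition 4.** From a test and $\rho$, one can construct in polynomial time a plain system with the following properties.

1. Its event set depends only on $\Lambda$.
2. Every detector for the system yields a detector for the model of Section 7.1 with the same two errors, and conversely. The number of states is preserved.
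3. For fixed $\Lambda$ and fixed matrix dimension, the number of plant states is linear in the bit length of $B$ and $\rho$.

The proof is in the Appendix. The attacker selects its hidden actions through the number of events it deletes.

### 7.3 Size of Near-Optimal Detectors

We use the forest formula for Markov chains (Freidlin and Wentzell 2012, Ch. 6, §3).

**Fact 2.** Let a set $\mathcal W$ of states of a finite Markov chain be reachable from every state. A *forest* chooses one outgoing edge for each state outside $\mathcal W$, without creating a cycle. Its weight is the product of the probabilities of its edges. The probability that the chain started at $i\notin\mathcal W$ first enters $\mathcal W$ at $j$ equals the weight of the forests in which $i$ leads to $j$, divided by the weight of all forests.

The next proof uses the principle of Hellman and Cover (1970) that a machine with few states cannot accumulate weak evidence.

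**Theorem 3.** For every $n\ge1$, there is a plain system with $O(n)$ states, over a fixed event set, such that:

1. some detector has both errors at most $2^{-n}$;
2. every detector $s$ with at most $2^{2^n}$ states has $\operatorname{fa}(s)+\operatorname{risk}(s)\ge1-2^{-n}$.

For $n\ge3$, every solution of Problem 1 on this system with $\alpha=\varepsilon=1/4$ therefore has more than $2^{2^n}$ states.

*Proof.* Let $\ell=2^n+n+1$, $\Lambda=\{\tau\}$, $\Lambda_0=\Lambda_1=\emptyset$ and $f(w)=\ell-|w|$. This function is given by

$$
\iota=(\ell,\ 1),\qquad M_\tau=\begin{pmatrix}1&0\\-1&1\end{pmatrix},\qquad\omega=(1,\ 0)^{\top}.
$$

The string $\tau^\ell$ is bad and consistent with every policy. Propositions 3(b) and 4 give the size bound and the first claim.

For the second claim, we work in the model of Section 7.1. Let the attacker make $b$ fair when $|w|<\ell$, and choose $b=0$ whenever it can when $|w|\ge\ell$. By (4), the bias of $b$ in the second case is

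$$
\frac{|w|-\ell+1}{4B^{|w|+2}}\le\frac{2^{|w|-\ell}}{4\cdot2^{|w|+2}}=2^{-\ell-4}.
$$

The played rounds are independent. The probability of each is within a factor $1\pm\delta$ of its nominal probability, where $\delta=2^{-\ell}$.

Consider a detector with $S$ states at the ends of rounds. Its state follows a Markov chain, with kernel $Q_0$ nominally and $Q_1$ under this attack. Entrywise,

$$
(1-\delta)Q_0\le Q_1\le(1+\delta)Q_0 .
$$

Let $\mathcal F$ be the set of states from which the alarm is unreachable. It is the same closed set for both kernels. Under $Q_0$, the chain enters $\mathcal F$ with probability $1-\operatorname{fa}(s)$.

Apply Fact 2 with $\mathcal W$ consisting of $\mathcal F$ and the alarm state. Each forest has at most $S$ edges. Under $Q_1$, the chain therefore enters $\mathcal F$ with probability at least

$$
\Bigl(\frac{1-\delta}{1+\delta}\Bigr)^S\bigl(1-\operatorname{fa}(s)\bigr)\ge1-\operatorname{fa}(s)-2\delta S .
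$$

From $\mathcal F$, no string $\tau^i$ can cause an alarm, because it is a prefix of a nominal round. A strike from $\mathcal F$ thus succeeds almost surely. Striking after $j$ rounds and letting $j\to\infty$ gives $\operatorname{risk}(s)\ge1-\operatorname{fa}(s)-2\delta S$. Finally, $2\delta S\le2^{-n}$ when $S\le2^{2^n}$. ∎

### 7.4 Hardness of Verification

We encode computations as tests. The encoding combines the usual tiles for Post's correspondence problem with the classical comparison of numerals by a weighted automaton (see Sipser 2013; Paz 1971).

Fix a one-tape alternating Turing machine. Each nonhalting state is existential or universal and has two transitions, indexed 0 and 1, for each scanned symbol. There is one rejecting state $q_{rej}$. The head never scans the left marker $\vdash$.

A machine configuration is written with the state just before the scanned symbol. On input $\mathbf x$, the first one is $\mathsf C_0={\vdash}\,q_0\,\mathbf x\,\sqcup$, where $\sqcup$ is the blank. We append one blank at every step.

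The alphabet $\Lambda$ consists of $\tau$ and the following tiles, each with a top and a bottom string. Here $c$ and $d$ range over tape symbols, and $\sharp$ is a new symbol.

| Tile | Top | Bottom |
|---|---|---|
| copy | $c$ | $c$ |
| step, for nonhalting $q$ and index $i$ | $c\,q\,d$ | $c\,d'q'$ or $q'c\,d'$ |
| separator | $\sharp$ | $\sqcup\,\sharp$ |
| close | $c$ | empty |
| reject | $q_{rej}$ | empty |
| end | $\sharp$ | empty |

In a step tile, transition $i$ of $(q,d)$ writes $d'$, enters $q'$, and moves right or left, respectively. Let $\Lambda_i$ be the set of step tiles with an existential state and index $i$. The letter $\tau$ has empty top and bottom.

A string $w\in\Lambda^*$ is *well formed* if it matches

$$
(\text{copy}^*\ \text{step}\ \text{copy}^*\ \text{separator})^*\ \text{close}^*\ \text{reject}\ \text{close}^*\ \text{end}.
$$

Read strings as numerals in a fixed base, giving the symbols distinct nonzero digits. The resulting map $\operatorname{num}$ is injective. Define

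$$
f(w)=\mathbf 1[w\text{ is not well formed}]+\Bigl(\operatorname{num}\bigl(\operatorname{top}(w)\bigr)-\operatorname{num}\bigl(\mathsf C_0\,\sharp\operatorname{bottom}(w)\bigr)\Bigr)^2 .
$$

**Lemma 3.** This defines a test with $f\ge0$, computable from $\mathbf x$ in polynomial time. Its bad strings are exactly the transcripts of the computation paths from $\mathsf C_0$ to $q_{rej}$, with one step tile for each transition taken.

*Proof.* Each letter updates the two numerals $N_1,N_2$ by integer affine maps. It therefore updates $(1,N_1,N_2,N_1^2,N_1N_2,N_2^2)$ by an integer matrix. A direct sum with a deterministic automaton for the ill-formed strings gives the required form. Only $\iota$ depends on $\mathbf x$, and it has $O(|\mathbf x|)$ bits.

A string is bad exactly when it is well formed and $\operatorname{top}(w)=\mathsf C_0\,\sharp\operatorname{bottom}(w)$. For a well-formed string with $r$ step tiles, this equation reads

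$$
u_1\sharp\cdots u_r\sharp\,u_{r+1}\sharp=\mathsf C_0\sharp\,v_1\sharp\cdots v_r\sharp .
$$

Here $v_j$ is obtained from $u_j$ by applying the $j$th step tile and appending a blank, and $u_{r+1}$ contains $q_{rej}$. None of these strings contains $\sharp$. So the equation holds exactly when $u_1=\mathsf C_0$ and $u_{j+1}=v_j$ for all $j$. ∎

**Theorem 4.** Problem 2 is EXPSPACE-hard under polynomial-time reductions. This holds for every fixed $n\ge2$ and for $n$ in unary, already for plain systems over a fixed event set.

*Proof.* EXPSPACE equals alternating exponential time (Chandra et al. 1981). Fix a machine as above for an EXPSPACE-complete language, all of whose paths halt within $T=2^{\operatorname{poly}(|\mathbf x|)}$ steps. Call a machine configuration *winning* if the machine accepts from it. Every transcript has length at most $\ell=(T+1)(T+|\mathbf x|+4)$.

Suppose that the machine accepts $\mathbf x$. Given $v\in\Lambda^*$, run the machine from $\mathsf C_0$ using the indices of the step tiles in $v$. If this leads to an existential winning configuration, let $\theta(v)$ be an index that leads to a winning successor. Otherwise put $\theta(v)=0$.

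A transcript consistent with $\theta$ visits only winning configurations, so it cannot end in $q_{rej}$. By Lemma 3, no consistent string is bad. Since $f$ takes nonnegative integer values, $f\ge\chi_\theta$, and the test is winnable.

Suppose that the machine rejects $\mathbf x$, and let $\theta$ be any policy. We write a transcript from left to right, keeping the configuration losing. The prefix $v$ before a step tile depends only on the earlier transitions. At an existential configuration, take the tile with index $\theta(v)$. At a universal one, take a tile that leads to a losing successor.

This path ends in $q_{rej}$, so its transcript is bad and consistent with $\theta$. The test is lost within $\ell$.

Choose $\rho$ as in Proposition 3(b). It has polynomially many bits. Propositions 3 and 4 give, in polynomial time, a plain system that satisfies (U) if the machine accepts and (D) if it rejects. ∎

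**Corollary 1.** No property of systems that is decidable in polynomial space both holds for all systems with $\beta(0.01)\le0.01$ and fails for all systems that satisfy (U). In particular, $\lambda$-sa detectability does not do so for any rational $\lambda$.

*Proof.* Such a property would solve Problem 2 for $n=7$ in polynomial space. By the space hierarchy theorem, PSPACE differs from EXPSPACE. ∎

The last result transfers the undecidability phenomenon of Fijalkow et al. (2020) to detection before damage.

**Theorem 5.** It is undecidable whether $\beta(1/2)<1/2$, already for plain systems over a fixed event set.

*Proof.* Fix a deterministic machine for which it is undecidable whether a given input leads to $q_{rej}$. Regard its nonhalting states as universal, with two equal transitions. Use the test of Lemma 3 with $\rho=1/2$.

If $q_{rej}$ is never reached, then $f\ge1$, and Proposition 3(a) gives $\beta(1/2)=1/2$.

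Otherwise there is a bad string $w$. It is nonempty, does not begin with $\tau$, and is consistent with every policy. Let $s$ equal 1 on the prefixes and extensions of $w{\diamond}0$, and 0 elsewhere. Then $\operatorname{fa}(s)=1-P_0(w{\diamond}0)>1/2$.

A strike in the first round is stopped at its first symbol. If the first round is played, (4) bounds the payoff. Thus

$$
\operatorname{risk}(s)\le P_0(w{\diamond}0)-\tfrac14\kappa^{-|w|-1}B^{-|w|-2}<1-\operatorname{fa}(s).
$$

Mix $s$, with weight $1/(2\operatorname{fa}(s))$, with the detector that never raises an alarm. The mixture has false-alarm probability $1/2$ and risk below $1/2$. Proposition 4 completes the reduction. ∎

## 8 Conclusion

A detector that is near-optimal against all sensor attacks can be computed, with guarantees on both false alarms and undetected damage. For fully observed plants, the worst-case cost is doubly exponential, in both synthesis time and detector size. No efficiently verifiable criterion can identify, in general, the systems that admit a good detector.

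Two gaps remain. We place Problem 2 between EXPSPACE and 2EXPTIME but do not determine its exact complexity. For partial observation, we prove computability but no doubly exponential upper bound.

## Appendix: Proof of Proposition 4

Let $\Omega=\Lambda\cup\{\diamond,0,1\}$. Duplicate actions so that every state $q$ of the attacked process has exactly the actions 0, 1 and 2. Let $q_{init}$ be its initial state. Take $\Sigma_a=\{g,d_0,d_1\}$ and $\Sigma=\Omega\cup\Sigma_a$, with all events controllable.

**Supervisor.** State $r_0$ enables only $g$, which leads to $r_1$. State $r_1$ enables $d_0$ and $d_1$ as self-loops, and the events of $\Omega$, which lead back to $r_0$.

**Plant.** Every state chooses uniformly among its feasible events. The plant has three parts.

1. The *nominal part* has four states. It generates the nominal source with one $g$ before each symbol.
2. The *entry* is a transition on $g$ from $x_0$ to a state $x_1$. From $x_1$, each first symbol of the nominal source leads to the appropriate state of the nominal part. A second $g$ leads from $x_1$ to $(q_{init},0)$.
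3. The *hidden part* has a state $(q,i)$ for each process state $q$ and action $i$. Event $g$ leads from $(q,i)$ to $(q,i+1\bmod3)$. Each $(q,i)$ is also the root of a sampler, over $d_0$ and $d_1$, for the outcome of action $i$. The outcome "hit" is the state $x_{crit}$. The outcome "emit $e$ and go to $q'$" is a state whose only transition is $e$, leading to $(q',0)$.

To build a sampler for positive probabilities $n_1/D,\dots,n_r/D$, take the least $t$ with $2^t>D$. Split $\{0,\dots,2^t-1\}$ into consecutive intervals of lengths $n_1,\dots,n_r$ and $2^t-D$. Read the binary digits of an integer as events $d_0,d_1$, most significant first, until its interval is determined. The last interval leads back to the root.

At most $r$ nodes are undecided at each depth, so the sampler has $O(rt)$ states. It ends almost surely, with the required distribution. This proves the claims on running time, event set and size.

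**Nominal behavior.** Without attack, $g$ is disabled in $x_1$, so the hidden part is unreachable. The nominal run is $ge_1ge_2\cdots$, where $e_1e_2\cdots$ is the nominal source.

**Attacked behavior.** The observation stays in $L$ only if $g$ is the next event observed in $r_0$, and an event of $\Omega$ is the next one observed in $r_1$.

In $r_0$, the attacker can therefore only delete some number of events $g$ and then report one, by passing or inserting it. If the supervisor first enters $r_1$ with the plant in $x_0$, the plant is blocked for good. If the plant is in $x_1$, it can only move into the nominal part, where no hit is possible. Otherwise the plant is in the hidden part. There, the number of events $g$ executed in each visit to $r_0$ selects any desired action $i$.

In $r_1$, the attacker must delete all events $d_0,d_1$ and must insert nothing. It cannot alter the events of $\Omega$. So the sampler runs undisturbed and produces the outcome of action $i$. Given this outcome, the digits seen by the attacker are independent of the future and amount to private randomness.

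Consequently, every strategy for the process is implemented by an attack. Conversely, every attack follows such a strategy until it possibly gives up all chance of a hit. A hit after $e_1\cdots e_t$ in the process corresponds to a hit with observation $ge_1\cdots ge_tg$.

**Detectors.** Given a detector $s$ for the system, put

$$
\bar s(e_1\cdots e_t)=s(ge_1\cdots ge_tg).
$$

By the preceding paragraphs, $\bar s$ has the same two errors as $s$. Composing the initial distribution and each transition with the transition on $g$ preserves the number of states. Conversely, a detector for the process becomes one for the system by ignoring $g$. ∎
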